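# Minimax estimation of mLPRs on large class hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage hierarchical multi-label classification can be based on the multidimensional local precision rate (mLPR), the posterior probability of a class given all classifier scores. For a forest with $K$ classes and maximum degree $d$, Ye, Ho, Jiang, Lee and Huang bounded the error of the plug-in mLPRs by a multiple of $2^dK(\log N/N)^{1/3}$, where $N$ is the training size. We show that the factor $2^d$ can always be removed, and that $K$ can be replaced by a logarithm when every classifier is better than chance. Suppose the score densities are Lipschitz, standard positivity conditions hold, and the positive and negative score distributions of each class are at least $\Delta\ge0$ apart in total variation. Then the largest error over $n$ classification events is of order at most

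$$\min\Big\{\sqrt{K\log n},\ \frac{\log n}{\Delta}\Big\}\,N^{-1/3}$$

on every forest. Under mild restrictions on $n$, a lower bound matches this rate simultaneously in $K$, $n$, $\Delta$ and $N$. For $\Delta>0$, the mean error of each estimate and the relative loss in the true ranking objective are $O(N^{-1/3})$, with a constant free of $K$ and $d$, for $K$ up to $\exp(cN^{2/3})$.

## 1. Introduction

Hierarchical multi-label classification (HMC) assigns to each object a set of classes that is closed under taking ancestors in a known graph. Gene function prediction and disease diagnosis are typical applications. A common strategy first trains one classifier per class and then combines the scores through a probability model on the hierarchy [3].

Jiang et al. [9] proposed to put the scores of different classes on a common scale by converting them to local precision rates. Ye et al. [16] brought the hierarchy into this construction through the mLPR. They showed that sorting the true mLPRs respects the hierarchy and maximizes CATCH, the conditional expected area under the hit curve. Their statistical guarantee [16, Theorem 4.1] concerns kernel plug-in estimates built from $N$ training objects. It states that, with probability at least $1-C_1K2^d/N$,

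$$\max_{i\le n}\big|\widehat{mLPR}_i-mLPR_i\big|\le C_2\,2^dK\Big(\frac{\log N}{N}\Big)^{1/3}.\tag{1.1}$$

This bound is informative only when $N$ exceeds $(2^dK)^3$. We know of no later improvement of it.

Two neighbouring lines of work bear on the problem. The first estimates a whole tree-structured distribution [7]. Squared Hellinger distance is subadditive over a Bayesian network [4], so this approach leads to mean errors that grow like $\sqrt K$. We regard that consequence as standard.

The second studies plug-in posteriors in hidden Markov chains. De Castro, Gassiat and Le Corff [5] obtained bounds that are uniform in the length of the chain; see also [1]. They require all transition probabilities to be positive. In HMC the negative state is absorbing, and a node can have arbitrarily many children, so their argument does not apply. The robustness results of [8, 11] concern a different tree problem, in which only the leaves are observed.

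In this article, we obtain stability from the information in the scores. Local errors can accumulate only over a connected set of classes whose labels are jointly uncertain, and we prove that such sets are rarely large. That informative observations can replace mixing is a known principle in filtering [14]. Our task is to make it quantitative on an arbitrary tree.

Our contributions are as follows.

1. If the local quantities have relative error $\epsilon$, the mLPRs have error at most $\frac32K\epsilon$ at every score vector. With high probability, their error is $O(\epsilon\Delta^{-2}\log n)$ (Corollary 3.4).
2. For the kernel plug-in estimator, we replace $2^dK$ in (1.1) by $\min\{\sqrt{K\log n},\Delta^{-1}\log n\}$ (Theorem 4.1). A training size of order $(\Delta^{-1}\log n)^3$ therefore suffices for any fixed accuracy.
3. We prove a matching minimax lower bound, with no logarithmic gap (Theorem 4.2).
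4. We bound the loss of the resulting ranking in the true CATCH (Corollary 4.3). The guarantee for estimated mLPRs in [16] concerns its empirical version.

The proofs use several known devices: comparison of two measures through disagreement clusters [13], fractional moments with coarse graining [6], and Cartesian trees [15]. The testing problem behind Proposition 3.2 is related to the path detection problem of [2].

Section 2 describes the model. Section 3 develops the stability theory, and Section 4 gives the rates. Section 5 discusses limitations. The longer proofs are in Supplements A–C.

## 2. Notation and Model

The classes $1,\dots,K$ form a rooted forest $\mathcal G$. We write $pa(k)$ for the parent of $k$, and $T_k$ for the subtree consisting of $k$ and its descendants. An object has labels $Y_k\in\{0,1\}$ and scores $S_k$. For a root $k$ we set $Y_{pa(k)}=1$. As in [16], we assume:

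- **(i)** The law of $\mathbf Y$ is $\prod_k\mathbb P(Y_k\mid Y_{pa(k)})$, with $\mathbb P(Y_k=1\mid Y_{pa(k)}=0)=0$. We put $\theta_k=\mathbb P(Y_k=1\mid Y_{pa(k)}=1)$.
- **(ii)** Given $\mathbf Y$, the scores are independent, and $S_k$ has density $f_{Y_k,k}$.

We take the likelihood ratios $L_k=f_{1,k}/f_{0,k}$ to be positive and finite. Throughout, $p\in(0,1/2]$ and $\Delta\in[0,1]$ are numbers such that

$$p\le\mathbb P(Y_k=1)\le1-p,\qquad \frac12\int|f_{1,k}-f_{0,k}|\ge\Delta\qquad\text{for all }k.\tag{2.1}$$

The value $\Delta=0$ is allowed, with $1/0=\infty$.

For one object, the mLPR of class $k$ is $\mu_k=\mathbb P(Y_k=1\mid\mathbf S)$. We observe $N$ labelled training objects and the scores of $M$ test objects, all objects being independent and identically distributed. The test objects give $n=MK$ events, whose mLPRs are denoted by $mLPR_1,\dots,mLPR_n$.

Given estimates $\hat\theta_k$ and $\hat L_k$, the plug-in values $\hat\mu_k$, or $\widehat{mLPR}_i$, are the marginals of

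$$\hat{\mathbb P}(\mathbf y\mid\mathbf S)\propto\prod_k\hat{\mathbb P}(y_k\mid y_{pa(k)})\,\hat L_k(S_k)^{y_k}.\tag{2.2}$$

Here $\hat{\mathbb P}(y_k\mid y_{pa(k)})$ is as in (i), with $\hat\theta_k$ in place of $\theta_k$.

We write $\mathbb P_0$ and $\mathbb E_0$ when the scores of the test object are independent with densities $f_{0,k}$, while the training sample keeps its own law. For $\delta\in(0,1)$ we set

$$t=\log(2n/\delta),\qquad \xi=24000\,p^{-4}\Delta^{-2}.$$

## 3. A Stability Theory for mLPRs Based on Clusters

This section needs no smoothness. We call the estimates *admissible* if they are independent of the test objects, $0<\hat L_k<\infty$, $0<\hat\theta_k\le1$, and $\hat\theta_k=1$ exactly when $\theta_k=1$.

### 3.1. Clusters and Their Properties

For a nonempty connected set $D$ of classes, let $u(D)$ be its top node. Let $\partial D$ be the set of nodes outside $D$ whose parent is in $D$. We call $D$ a **cluster** if $\theta_j<1$ for $j=u(D)$ and for every $j\in\partial D$. Its size is $\|D\|=|D|+|\partial D|\le K$. Let $\mathcal D_{u,\ell}$ be the set of clusters with top node $u$ and size $\ell$. Define

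$$Q(D)=\prod_{j\in D}\theta_j\prod_{j\in\partial D}(1-\theta_j),\qquad L(D)=\prod_{j\in D}L_j(S_j),\qquad w(D)=\frac{Q(D)L(D)}{1-\theta_{u(D)}}.$$

Suppose $\theta_u<1$, and let $W_u$ be the sum of $w(D)$ over the clusters with top node $u$. Given $Y_{pa(u)}=1$, the positive set in $T_u$ equals such a $D$ with probability $Q(D)$. Given also $\mathbf S$, it is empty with probability $1/(1+W_u)$ and equals $D$ with probability $w(D)/(1+W_u)$.

Define $\hat w$ and $\hat W_u$ in the same way from the estimates, and put

$$H(D)=\log\frac{\hat w(D)}{w(D)},\qquad \rho_u=\frac{\mu_{pa(u)}\,\hat\mu_{pa(u)}}{(1+W_u)(1+\hat W_u)},\qquad \nu(D)=\rho_{u(D)}\{w(D)+\hat w(D)\}.$$

For a root $u$, we read $\mu_{pa(u)}=\hat\mu_{pa(u)}=1$.

**Proposition 3.1.** *For admissible estimates, every class $k$ and every score vector,*

$$\sum_{D\ni k}\nu(D)\le1,\qquad |\hat\mu_k-\mu_k|\le\frac12\sum_{D\ni k}\nu(D)\,|H(D)|.$$

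*Proof.* Fix the scores and the estimates. Draw $\mathbf Y$ from the true posterior and, independently, $\mathbf Y'$ from (2.2).

If $Y_k=0$ and $Y'_k=1$, let $u$ be the highest node on the path to $k$ with $Y_u=0$. Then $Y_{pa(u)}=Y'_{pa(u)}=1$, and the positive set of $\mathbf Y'$ in $T_u$ is a cluster $D\ni k$ with top node $u$. This partitions $\{Y_k=0,Y'_k=1\}$ into events of probabilities $\rho_{u(D)}\hat w(D)$. In the same way, $\{Y_k=1,Y'_k=0\}$ splits into events of probabilities $\rho_{u(D)}w(D)$.

Adding the two probabilities gives the first claim. Subtracting them gives

$$\hat\mu_k-\mu_k=\sum_{D\ni k}\rho_{u(D)}\{\hat w(D)-w(D)\}=\sum_{D\ni k}\nu(D)\tanh\frac{H(D)}2,$$

and $|\tanh x|\le|x|$. ∎

The next result is the key estimate. It says that a large positive cluster can be told apart from an entirely negative subtree, whatever the shape of the tree.

**Proposition 3.2.** *Let $Z_{u,\ell}=\sum_{D\in\mathcal D_{u,\ell}}Q(D)L(D)$. Under (2.1), for every forest and all $u$ and $\ell$,*

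$$\mathbb E_0\sqrt{Z_{u,\ell}}\le\alpha_\ell:=\min\{1,\ 3e^{-\ell/\xi}\}.$$

A union bound over clusters does not prove this. There can be exponentially many clusters of size $\ell$, and the evidence per node is only of order $\Delta^2$. The proof, in Supplement A, reduces the count by grouping the nodes into blocks along a depth-first traversal.

### 3.2. From Local Errors to mLPR Errors

**Proposition 3.3.** *Let the estimates be admissible. Suppose that $\lambda\ge12$ and $v\ge0$ satisfy*

$$\mathbb E_0\big[L(D)e^{\lambda|H(D)|}\big]\le2e^{v\|D\|}\qquad\text{for every cluster }D.\tag{3.1}$$

*(a) With probability at least $1-\delta/2$, $\ \max_i|\widehat{mLPR}_i-mLPR_i|\le(21t+vK)/\lambda$.*

*(b) If $v\le1/\xi$, the bound in (a) improves to $21t/\lambda$. Moreover, for every $k$,*

$$\mathbb E\,e^{\lambda|\hat\mu_k-\mu_k|/3}\le64\min\{K,\xi\}^2.$$

*Proof.* Proposition 3.1 and Jensen's inequality give

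$$e^{\lambda|\hat\mu_k-\mu_k|/3}\le1+\sum_{D\ni k}\nu(D)e^{\lambda|H(D)|/6}.\tag{3.2}$$

Fix $u$ and $\ell$ with $\mathcal D_{u,\ell}$ nonempty. Up to (3.4), all sums run over $\mathcal D_{u,\ell}$. Put

$$G=\frac{\sum(w+\hat w)e^{\lambda|H|/6}}{1+\hat W_u}.$$

This depends only on the estimates and on the scores in $T_u$. We have $\hat\mu_{pa(u)}\le1$ and

$$\frac{\mu_{pa(u)}}{1+W_u}=\mathbb P(Y_{pa(u)}=1,\ Y_u=0\mid\mathbf S).$$

When $Y_u=0$, all scores in $T_u$ have their negative densities. Hence

$$\mathbb E\sum\nu e^{\lambda|H|/6}\le\mathbb E\big[\mathbb I(Y_{pa(u)}=1,Y_u=0)\,G\big]\le(1-\theta_u)\,\mathbb E_0G.\tag{3.3}$$

Let $W=\sum w$, $\Lambda=\sum we^{\lambda|H|}$ and $\Gamma=(\Lambda/W)^{1/\lambda}\ge1$. By Jensen's inequality, $\sum we^{x|H|}\le W\Gamma^x$ for $0\le x\le\lambda$. By the Cauchy–Schwarz inequality, $\hat W_u\ge\sum we^{-|H|}\ge W/\Gamma$. Since $\lambda\ge12$,

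$$G\le\frac{2W\Gamma^{1+\lambda/6}}{1+W/\Gamma}\le2\Gamma^{2+\lambda/6}\min\{1,W\}\le2\Gamma^{\lambda/3}W^{2/3}=2\Lambda^{1/3}W^{1/3}.$$

Condition (3.1) and $\sum Q\le1$ give $\mathbb E_0\Lambda\le2e^{v\ell}/(1-\theta_u)$. Proposition 3.2 gives $\mathbb E_0\sqrt W\le\alpha_\ell/\sqrt{1-\theta_u}$. By (3.3) and Hölder's inequality,

$$\mathbb E\sum\nu e^{\lambda|H|/6}\le2(1-\theta_u)(\mathbb E_0\Lambda)^{1/3}\big(\mathbb E_0\sqrt W\big)^{2/3}\le3e^{v\ell/3}\alpha_\ell^{2/3}.\tag{3.4}$$

A cluster of size $\ell$ that contains $k$ has at most $\ell$ possible top nodes. Thus (3.2) yields

$$\mathbb E\,e^{\lambda|\hat\mu_k-\mu_k|/3}\le1+3\sum_{\ell=1}^K\ell\,e^{v\ell/3}\alpha_\ell^{2/3}.$$

The right side is always at most $4K^2e^{vK/3}$. If $v\le1/\xi$, it is at most

$$1+7\sum_{\ell=1}^K\ell e^{-\ell/(3\xi)}\le1+7\min\{K^2,9\xi^2\}\le64\min\{K,\xi\}^2.$$

Both probability statements follow from Markov's inequality and a union bound over the $n$ events, because $64nK^2e^{-7t}\le\delta/2$. ∎

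**Corollary 3.4.** *Fix admissible estimates. Suppose that the ratios $\hat L_k(s)/L_k(s)$, $\hat\theta_k/\theta_k$ and, when $\theta_k<1$, $(1-\hat\theta_k)/(1-\theta_k)$ all lie in $[e^{-\epsilon},e^\epsilon]$. Then*

$$\max_i|\widehat{mLPR}_i-mLPR_i|\le\tfrac32K\epsilon$$

*for all test scores. With probability at least $1-\delta$, the same maximum is at most $63\,\xi t\epsilon$.*

*Proof.* We have $|H(D)|\le\epsilon(2|D|+|\partial D|+1)\le3\epsilon\|D\|$, so Proposition 3.1 gives the first claim. Since $\mathbb E_0L(D)=1$, condition (3.1) holds with $v=1/\xi$ and $\lambda=1/(3\epsilon\xi)$. If $\lambda\ge12$, apply Proposition 3.3(b). Otherwise $63\xi t\epsilon>1$ and there is nothing to prove. ∎

With local errors of order $(\log N/N)^{1/3}$, the first claim is (1.1) without the factor $2^d$, for any $M$ and any $\Delta$. The second claim also removes the factor $K$, at the price of $\xi t$.

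## 4. Convergence Rates and Ranking Based on Estimated mLPRs

Corollary 3.4 allows all local errors to point in the same direction. For kernel estimators they largely cancel, and this leads to the optimal rate.

### 4.1. Estimation of mLPRs

Fix $A\ge2$, $\beta\in(0,1]$ and a bandwidth $h\in(0,1]$. We use the following conditions.

- **B1.** Each $f_{y,k}$ is a density on $[0,1]$ with $1/A\le f_{y,k}\le A$ and $|f_{y,k}(s)-f_{y,k}(s')|\le A|s-s'|^\beta$.
- **B2.** For each $k$, either $\theta_k=1$ or $1-\theta_k\ge N^{-1/(2\beta+1)}/A$.
- **B3.** The kernel $\kappa_h:[0,1]^2\to[0,A/h]$ is symmetric. For all $s$, $\int\kappa_h(s,s')\,ds'=1$ and $\int\kappa_h(s,s')|s-s'|^2ds'\le Ah^2$.

Condition B2 holds for any fixed model once $N$ is large. Condition B3 covers regular histograms, and the usual symmetric kernels reflected at the boundary.

Let $N_{y,k}$ be the number of training objects with $Y_k=y$, and let $\hat f_{y,k}(s)$ be the average of $\kappa_h(s,S_k)$ over those objects. Put

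$$\hat L_k=\hat f_{1,k}/\hat f_{0,k},\qquad\hat\theta_k=N_{1,k}/N_{1,pa(k)},$$

with $N_{1,pa(k)}=N$ for a root. We insert these in (2.2), and set the estimates of an object to zero if (2.2) is undefined.

This is the full version of the estimator in [16]. Its factor $\hat{\mathbb P}(Y_k=y\mid S_k)/\hat{\mathbb P}(Y_k=y)$ equals $\hat f_{y,k}(S_k)$ divided by the pooled kernel estimate, and the latter cancels on normalization.

**Theorem 4.1.** *Assume (2.1) and B1–B3, and put $\sigma^2=h^{2\beta}+1/(Nh)$. There are constants $C,c>0$, depending only on $A$ and $p$, such that the following hold on every forest.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the training and test objects,*

$$\max_{i\le n}\big|\widehat{mLPR}_i-mLPR_i\big|\le C\min\Big\{\sqrt{K\log\tfrac{2n}\delta},\ \frac1\Delta\log\tfrac{2n}\delta\Big\}\,\sigma.$$

*(b) If $\Delta>0$ and $\log K\le c/\sigma^2$, then for every event $i$,*

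$$\mathbb E\big|\widehat{mLPR}_i-mLPR_i\big|\le C\,\frac{\log(2/\Delta)}\Delta\,\sigma.$$

The proof is in Supplement B. For $\beta=1$, the bandwidth of [16] gives $\sigma\asymp(\log N/N)^{1/3}$, so part (a) can be compared directly with (1.1). The bandwidth $h\asymp N^{-1/(2\beta+1)}$ gives the smaller value $\sigma\asymp N^{-\beta/(2\beta+1)}$.

*Remark.* The main text of [16] only summarizes its regularity conditions, and we do not claim that ours coincide with them literally. A lower bound on the prevalences is, however, implicit in any bound like (1.1) that holds for all $M$.

To see this, take a path with $K=\lceil10\log N\rceil$ and $f_{1,k}=2-f_{0,k}=1+\frac1{10}\sin2\pi s$. Let $\theta_k=1$ off the root, and let the root have prevalence $1/N$ or $2/N$. On the nonempty open set where $N/2<\prod_kL_k<N$, the two mLPRs differ by at least a constant. With probability bounded away from zero, all training labels are negative, and the training scores then have the same law in both models. For large $M$, a constant error is therefore unavoidable with constant probability, while the right side of (1.1) tends to zero.

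### 4.2. A Matching Lower Bound

By an *estimator* we mean any function of the training sample and of the $K$ scores of the object being classified.

**Theorem 4.2.** *Let $0\le\Delta\le1/50$, $t=\log(4n)$ and $K_*=\min\{K,t/\Delta^2\}$. Assume that $t\le K$ and $K_*\le\sqrt n$. There is a forest on $K$ nodes, of maximum degree at most two, with the following property. For every estimator, some model satisfying (2.1), B1 and B2 has*

$$\mathbb P\Big(\max_{i\le n}\big|\widehat{mLPR}_i-mLPR_i\big|\ge c\min\Big\{1,\ \min\big\{\sqrt{Kt},\,t/\Delta\big\}\,N^{-\beta/(2\beta+1)}\Big\}\Big)\ge c,$$

*where $c>0$ is an absolute constant.*

The proof is in Supplement C. The condition $t\le K$ excludes test sets that are exponentially large in $K$. The condition $K_*\le\sqrt n$ holds whenever $M\ge K$, and also whenever $\Delta>0$ is fixed and $n$ is large.

In this range, Theorem 4.1(a) with constant $\delta$ and $h\asymp N^{-1/(2\beta+1)}$ is minimax optimal up to a constant. In particular, the factor $\log n$ cannot be removed.

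### 4.3. Ranking by the Estimated mLPRs

For a ranking $\boldsymbol\pi$ that gives rank $\pi_i$ to event $i$, the objective of [16] is

$$\mathrm{CATCH}(\boldsymbol\pi)=\sum_i(n-\pi_i+1)\,mLPR_i.$$

Let $\boldsymbol\pi^*$ maximize it. Let $\hat{\boldsymbol\pi}$ maximize its plug-in version among hierarchically consistent rankings, as HierRank does [16, Theorem 4.2].

**Corollary 4.3.** *Under the conditions of Theorem 4.1(b), for every $M$,*

$$\mathbb E\,\mathrm{CATCH}(\hat{\boldsymbol\pi})\ge\Big(1-C\,\frac{\log(2/\Delta)}\Delta\,\sigma\Big)\,\mathbb E\,\mathrm{CATCH}(\boldsymbol\pi^*),$$

*where $C$ depends only on $A$ and $p$.*

*Proof.* True mLPRs do not increase from parent to child, so $\boldsymbol\pi^*$ may be taken hierarchically consistent. The optimality of $\hat{\boldsymbol\pi}$ then gives

$$\mathrm{CATCH}(\boldsymbol\pi^*)-\mathrm{CATCH}(\hat{\boldsymbol\pi})\le\sum_i(\hat\pi_i-\pi_i^*)(mLPR_i-\widehat{mLPR}_i)\le n\sum_i|\widehat{mLPR}_i-mLPR_i|.$$

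Comparison with a uniformly random ranking gives $\mathbb E\,\mathrm{CATCH}(\boldsymbol\pi^*)\ge pn^2/2$. Now apply Theorem 4.1(b). ∎

## 5. Discussion

The degree of a hierarchy is not an obstacle to estimating mLPRs. Its size costs a factor $\sqrt K$ only while $K\lesssim\Delta^{-2}\log n$, and enters only through $\log n$ after that. When many classes bear on the same label, they contribute estimation error, but they also settle that label.

Three limitations remain. First, we have not optimized the constants, and they deteriorate as $p\to0$. Hierarchies with many very rare classes call for a separate analysis. Second, we do not know whether the factor $\log(2/\Delta)$ in Theorem 4.1(b) is necessary. Third, Propositions 3.1 and 3.2 use the forest structure, and we leave general directed acyclic graphs open.

## Supplement A. Proof of Proposition 3.2

Write $Z=Z_{u,\ell}$. Since $\mathbb E_0Z\le1$, only the exponential bound with $\Delta>0$ needs proof.

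We work inside $T_u$. Let $\mathbb P_1$ be the law of its labels and scores given $Y_{pa(u)}=1$. Call a node $j$ *reached* if $Y_{pa(j)}=1$. If the positive set is a cluster $D$, exactly $\|D\|$ nodes are reached. For any event $\mathcal E$ determined by the scores, the Cauchy–Schwarz inequality gives

$$\mathbb E_0\sqrt Z\le\sqrt{\mathbb P_0(\mathcal E)}+\sqrt{\mathbb E_0[Z\,\mathbb I(\mathcal E^c)]}\le\sqrt{\mathbb P_0(\mathcal E)}+\sqrt{\mathbb P_1(\mathcal E^c,\ \ell\text{ nodes are reached})}.\tag{A.1}$$

**Step 1: Blocks.** List $T_u$ in depth-first preorder, so that each subtree is an interval beginning at its top node. We use the following fact.

> If $I$ is an interval and $v$ is a node of least depth in $I$, then some node of $I$ is reached if and only if $v$ is reached. If $v\ne u$, then $pa(v)$ precedes $I$.

This is clear for $v=u$. Otherwise $x=pa(v)$ is not in $I$, because its depth is too small, so it precedes $I$. The node immediately after $T_x$, if there is one, has depth at most that of $x$, so it is not in $I$ either. Hence $I\subset T_x\setminus\{x\}$. A reached node in $I$ then forces $Y_x=1$, which proves the fact.

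Put $b=\lceil360p^{-3}\Delta^{-2}\rceil$. Cut the list into consecutive blocks $I_1,\dots,I_J$ of length $b$, the last possibly shorter. Let $R$ be the set of indices of the blocks that contain a reached node. Let $\mathcal F_a$ be generated by the labels and scores in the first $a$ blocks. By the fact, $\{a\in R\}\in\mathcal F_{a-1}$.

Arrange the blocks in a deterministic binary tree, their Cartesian tree, as follows. Its root is a block containing a node of least depth. Its left and right subtrees are built by the same rule from the blocks before and after that block.

Each subtree of this binary tree covers an interval of the list. By the fact, if any of its blocks belongs to $R$, then so does its top block. Thus $R$ is a *rooted subtree*, meaning a connected set that contains the root. A rooted subtree is specified by two bits per node, which record the children it includes. There are therefore at most $4^i$ rooted subtrees with $i$ nodes.

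**Step 2: Flags.** Let $X_j=\mathbb I(L_j(S_j)>1)-\mathbb P_0(L_j(S_j)>1)$. Given the labels, these variables are independent, and each ranges over an interval of length one. The mean of $X_j$ is zero if $Y_j=0$, and at least $\Delta$ if $Y_j=1$.

For $a\le J-2$, define a flag from the *next* block:

$$\chi_a=\mathbb I\Big(\sum_{j\in I_{a+1}}X_j\ge\frac{p\Delta b}4\Big).$$

Set $\chi_a=0$ for $a>J-2$. Under $\mathbb P_0$ the flags are independent. Hoeffding's inequality and the choice of $b$ give

$$\mathbb P_0(\chi_a=1)\le q:=e^{-p^2\Delta^2b/8},\qquad q^{p/16}\le\frac1{16}.\tag{A.2}$$

We claim that, for $a\le J-2$,

$$\mathbb P_1(\chi_a=1\mid\mathcal F_{a-1})\ge p/4\qquad\text{on }\{a\in R\}.\tag{A.3}$$

Let $v$ be a node of least depth in $I_a$, which is reached, and let $j\in I_{a+1}$. Subtrees are intervals, so every ancestor of $j$ that precedes $I_a$ is a proper ancestor of $v$. All such ancestors are therefore positive. Hence $\mathbb P_1(Y_j=1\mid\mathcal F_{a-1})$ is the product of the $\theta$'s over the rest of the path to $j$. This product is at least $\mathbb P(Y_j=1)\ge p$.

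The number of positive nodes in $I_{a+1}$ is thus at most $b$ and has conditional mean at least $pb$. It is at least $pb/2$ with conditional probability at least $p/2$. Given such labels, Hoeffding's inequality shows that $\chi_a=1$ with probability at least $1-q\ge1/2$. This proves (A.3).

**Step 3: The test.** Write $r=\ell/b$ and $\chi(R')=\sum_{a\in R'}\chi_a$. Let $\mathcal E$ be the event that some rooted subtree $R'$ has $|R'|\ge r$ and $\chi(R')\ge p|R'|/16$. A union bound over $R'$ and over its set of flagged blocks gives, by (A.2),

$$\mathbb P_0(\mathcal E)\le\sum_{i\ge r}4^i2^iq^{pi/16}\le2\cdot2^{-r}\le2e^{-pr/32}.$$

For $a\le J-2$, put $V_a=\exp\{\mathbb I(a\in R)(p/8-\chi_a)\}$. This variable is $\mathcal F_{a+1}$-measurable. Since $1-(1-e^{-1})p/4\le e^{-p/8}$, (A.3) gives $\mathbb E_1[V_a\mid\mathcal F_{a-1}]\le1$.

The product of the $V_a$ over odd $a$ therefore has mean at most one, and so does the product over even $a$. By the Cauchy–Schwarz inequality,

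$$\mathbb E_1\exp\Big\{\frac{p(|R|-2)}{16}-\frac{\chi(R)}2\Big\}\le1.$$

If $\ell$ nodes are reached, then $|R|\ge r$. If moreover $\mathcal E$ fails, the exponent is at least $pr/32-1/8$. Markov's inequality bounds the last probability in (A.1) by $2e^{-pr/32}$. Therefore

$$\mathbb E_0\sqrt Z\le2\sqrt2\,e^{-p\ell/(64b)}\le3e^{-\ell/\xi},$$

because $64b/p\le\xi$. ∎

## Supplement B. Proof of Theorem 4.1

Here $c$ and $C$ depend only on $A$ and $p$. For every $h$, we have $\sigma^2\ge N^{-2\beta/(2\beta+1)}\ge1/N$.

**Step 1: Truncation.** Put $\bar f_{y,k}(s)=\int\kappa_h(s,s')f_{y,k}(s')\,ds'\in[1/A,A]$, and define

$$U_{y,k}(s)=\frac{\hat f_{y,k}(s)}{\bar f_{y,k}(s)}-1,\qquad U_k=\frac{\hat\theta_k-\theta_k}{\theta_k(1-\theta_k)}\quad(\theta_k<1).$$

Fix an order of the classes in which parents come before children. We use two conditionings.

- For $U_{y,k}(s)$, condition on all training labels, and suppose $N_{y,k}\ge Np/2$.
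- For $U_k$, condition on the training labels of the classes before $k$, and suppose $N_{1,pa(k)}\ge Np/2$.

In both cases, $U$ is an average of at least $Np/2$ independent centred variables. Their absolute values and variances are at most $CN\sigma^2$, by B3 in the first case and by B2 and $\theta_k\ge p$ in the second. Using Bernstein's inequality for the tail, we have conditionally

$$\mathbb EU=0,\qquad\mathbb EU^2\le C\sigma^2,\qquad\mathbb P(|U|>x)\le2e^{-cx^2/\sigma^2}\quad(0\le x\le\tfrac12).\tag{B.1}$$

For the analysis only, we define truncated estimates.

- Let $\tilde f_{y,k}(s)=\hat f_{y,k}(s)$ if $N_{y,k}\ge Np/2$ and $|U_{y,k}(s)|\le1/2$. Otherwise let $\tilde f_{y,k}(s)=\bar f_{y,k}(s)$.
- Let $\tilde\theta_k=\hat\theta_k$ if $\theta_k<1$, $N_{1,pa(k)}\ge Np/2$ and $|U_k|\le1/2$. Otherwise let $\tilde\theta_k=\theta_k$.

The truncated estimates are admissible. If $\theta_k=1$, then $\hat\theta_k=1$ whenever it is defined. Chernoff's bound gives $\mathbb P(N_{y,k}<Np/2)\le e^{-Np/8}$. Together with (B.1), this shows that

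$$\mathbb P(\text{truncation changes some }\widehat{mLPR}_i)\le8ne^{-c/\sigma^2}.\tag{B.2}$$

**Step 2: Verification of (3.1).** For the truncated estimates,

$$H(D)=\sum_{j\in D\cup\partial D}V_j+\sum_{j\in D}(V_{1,j}-V_{0,j})+\sum_{j\in D}e_j(S_j),$$

where

$$V_{y,j}=\log\frac{\tilde f_{y,j}(S_j)}{\bar f_{y,j}(S_j)},\qquad e_j=\log\frac{\bar f_{1,j}}{f_{1,j}}-\log\frac{\bar f_{0,j}}{f_{0,j}}.$$

The term $V_j$ equals $\log(\tilde\theta_j/\theta_j)$ for $j\in D\setminus\{u(D)\}$ and $\log\{(1-\tilde\theta_j)/(1-\theta_j)\}$ for $j\in\partial D$. For $j=u(D)$ it is the first expression minus the second.

Fix the test scores and use the conditionings of Step 1. Each $V_j$ or $V_{y,j}$ is either zero or of the form $V=g(U)\,\mathbb I(|U|\le1/2)$, where $g(0)=0$ and $|g'|,|g''|\le C$ on $[-1/2,1/2]$. Since

$$\big|\mathbb E[U\,\mathbb I(|U|\le\tfrac12)]\big|=\big|\mathbb E[U\,\mathbb I(|U|>\tfrac12)]\big|\le2\,\mathbb EU^2,$$

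Taylor's formula gives $|\mathbb EV|\le C\sigma^2$. By (B.1), $\mathbb P(|V|>x)\le2e^{-cx^2/\sigma^2}$ for all $x\ge0$. The moment bound for sub-Gaussian variables now gives

$$\mathbb Ee^{zV}\le e^{z\mathbb EV+Cz^2\sigma^2}\le e^{Cz^2\sigma^2}\qquad(|z|\ge1).\tag{B.3}$$

We turn to the bias terms and drop the index $j$. Conditions B1 and B3 give $|\bar f_y-f_y|\le Ch^\beta$, hence $|e(s)|\le Ch^\beta$. The mean of this term is of second order. Indeed, Taylor's formula gives

$$\int f_1(s)e(s)\,ds=\int(\bar f_1-f_1)-\int L\,(\bar f_0-f_0)+O(h^{2\beta}).$$

The first integral on the right vanishes by B3. The ratio $L$ is $\beta$-Hölder with constant $C$, so the symmetry of $\kappa_h$ gives

$$\int L\,(\bar f_0-f_0)=-\frac12\iint\kappa_h(s,s')\{L(s)-L(s')\}\{f_0(s)-f_0(s')\}\,ds\,ds'=O(h^{2\beta}).$$

By Hoeffding's lemma,

$$\int f_{1,j}(s)\exp\{ze_j(s)\}\,ds\le e^{Cz^2\sigma^2}\qquad(|z|\ge1).\tag{B.4}$$

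We evaluate $\mathbb E_0[L(D)e^{zH(D)}]$ in three stages.

1. Given the test scores and the training labels, the $V_{y,j}$ are independent. Apply (B.3) to each.
2. Integrate out the $V_j$ in reverse order of the classes, applying (B.3) conditionally each time.
3. Under $L(D)\,d\mathbb P_0$, the test scores in $D$ are independent with densities $f_{1,j}$. Apply (B.4) to each.

Taking $z=\pm\lambda$, we obtain (3.1) for every $\lambda\ge1$, with

$$v=C_*\lambda^2\sigma^2,\qquad C_*=C_*(A,p).$$

**Step 3: Choice of $\lambda$.** Let $r=\min\{\sqrt{Kt},t/\Delta\}$, and note that $r^2\ge t/2$. For part (a), we may assume $r\sigma\le c_0$ for a small constant $c_0$, since all errors are at most one. Then $t\sigma^2\le2c_0^2$, so the probability in (B.2) is at most $\delta/2$.

If $r=\sqrt{Kt}$, take $\lambda=\sqrt{t/K}/\sigma$. Then $\lambda\ge t/c_0\ge12$ and $vK=C_*t$. Proposition 3.3(a) gives the bound $(21+C_*)\sqrt{Kt}\,\sigma$.

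If $r=t/\Delta$, take $\lambda=(C_*\xi)^{-1/2}/\sigma$, a constant multiple of $\Delta/\sigma$. Then $v=1/\xi$, and $\lambda\ge12$ if $c_0$ is small enough. Proposition 3.3(b) gives the bound $Ct\sigma/\Delta$. This proves (a).

For (b), use the second choice of $\lambda$. If $\lambda<12$, the claim is trivial. Otherwise Proposition 3.3(b) and Jensen's inequality bound the mean error of the truncated estimate by

$$\frac3\lambda\log(64\xi^2)\le C\,\frac{\log(2/\Delta)}\Delta\,\sigma.$$

By (B.2) for a single test object, truncation changes the mean error by at most $8Ke^{-c/\sigma^2}$. This is at most $C\sigma$ when $\log K\le c/(2\sigma^2)$. ∎

## Supplement C. Proof of Theorem 4.2

All constants here are absolute. We use two standard results [12, Chapter 2].

- **Varshamov–Gilbert bound.** For $m_0\ge8$, the cube $\{\pm1\}^{m_0}$ contains at least $2^{m_0/8}$ points with pairwise Hamming distances at least $m_0/8$.
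- **Fano's inequality.** Suppose a parameter is uniform on a finite set $\Omega$, and all pairwise Kullback–Leibler divergences are at most $I$. Then every decoder errs with probability at least $1-(I+\log2)/\log|\Omega|$.

**Step 1: The models.** Let $\tau$ be an integer in $[1,t]$, chosen at the end. Put

$$g=\lfloor K_*/t\rfloor\ge1,\qquad m=\tau g\le K_*,\qquad G=\lfloor K/m\rfloor.$$

Then $g\Delta^2\le1$. The forest consists of $G$ paths with $m$ nodes each, and the remaining nodes are isolated. Roots have $\theta_k=1/2$, and all other nodes have $\theta_k=1$. Each path thus carries one common label.

Set

$$J=\lceil64N^{1/(2\beta+1)}\rceil,\qquad\varepsilon=10^{-3}\min\{N^{-\beta/(2\beta+1)},\ g^{-1/2}\}.$$

Cut $[0,1/2)$ into $J$ equal cells. For $\omega\in\{\pm1\}^{m\times J}$, give the $j$th node of a path the densities $f_{1,j}=1+\phi_j$ and $f_{0,j}=1-\phi_j$, where

$$\phi_j(s)=\begin{cases}\varepsilon\,\omega_{j,a}\sin(4\pi Js),&s\text{ in cell }a,\\ \pi\Delta\sin(4\pi s),&s\in[1/2,1].\end{cases}$$

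Isolated nodes use the same formula with $\varepsilon=0$. We have $\int\phi_j=0$, $\int|\phi_j|\ge\Delta$, $|\phi_j|\le0.07$ and $\phi_j^2\le10/g$. The $\beta$-Hölder constant of $\phi_j$ is at most $4\pi\varepsilon J^\beta+4\pi^2\Delta\le2$. Hence (2.1), B1 and B2 hold.

Let $\Omega$ be a Varshamov–Gilbert subset of $\{\pm1\}^{m\times J}$. Draw the parameters of the $G$ paths independently and uniformly from $\Omega$. It suffices to prove the lower bound under this prior.

**Step 2: Separation.** The common mLPR $\mu_\omega(\mathbf s)$ of a path has log-odds $\sum_j2\operatorname{artanh}\phi_j(s_j)$. Let $\mathbb U$ be the uniform law on $[0,1]^m$. We claim that, for distinct $\omega,\omega'\in\Omega$,

$$\mathbb U\big(|\mu_\omega-\mu_{\omega'}|\ge2x\big)\ge e^{-C\tau},\qquad x=c\min\{1,\varepsilon\tau\sqrt g\}.\tag{C.1}$$

Count $[1/2,1]$ as one more cell. Condition on the cell of each $s_j$ and on each $|\phi_j(s_j)|$. The signs of the nonzero terms are then independent and uniform.

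The two log-odds are $U+V$ and $U-V$, where $V$ collects the terms whose cell carries different signs under $\omega$ and $\omega'$. Thus $U$ and $V$ are conditionally independent Rademacher sums. Their coefficients lie between $2|\phi_j(s_j)|$ and $3|\phi_j(s_j)|$. We bound both sums by grouping terms, as in [10].

Let $r$ be the number of terms of $V$ with $|\phi_j(s_j)|\ge\varepsilon/2$. Its mean is at least $\frac{mJ}8\cdot\frac1{2J}\cdot\frac23=\frac m{24}$, and $r\le m$. So $r\ge m/48$ with probability at least $1/48$.

On that event, let $\tau'=\min\{\tau,r\}\ge\tau/48$, and form $\tau'$ disjoint groups of $\lfloor r/\tau'\rfloor$ such terms. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each group sum is at least $\frac\varepsilon2\sqrt{r/\tau'}$ with probability at least $1/24$. The rest of $V$ is nonnegative with probability at least $1/2$. Hence, with conditional probability at least $24^{-\tau}/2$,

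$$V\ge\frac\varepsilon2\sqrt{r\tau'}\ge\frac{\varepsilon\tau\sqrt g}{96}.$$

Next split $U$ into $\tau$ groups of at most $g$ terms. Each group sum has variance at most $90$. By Chebyshev's inequality and symmetry, with probability at least $1/4$ given the earlier groups, it has absolute value at most $14$ and a nonpositive product with their total. If this happens for every group, all running totals stay in $[-14,14]$. So $|U|\le14$ with conditional probability at least $4^{-\tau}$.

The derivative of the logistic function is bounded below on $[-15,15]$. On $\{|U|\le14\}$ we therefore have $|\mu_\omega-\mu_{\omega'}|\ge c\min\{1,|V|\}$. This proves (C.1).

**Step 3: One path.** Fix a path and an estimator $\hat\mu$ of the mLPR of its root. Condition on the parameters of the other paths. Extend $\mathbb U$ to all $K$ scores by giving the other classes their true law, independently of this path.

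For a given training sample, let $\mathcal B_\omega$ be the set of score vectors where $|\hat\mu-\mu_\omega|\ge x$. By (C.1), at most one $\omega\in\Omega$ has $\mathbb U(\mathcal B_\omega)<e^{-C\tau}/2$. Consider the decoder that returns this $\omega$ when it exists.

Bounding Kullback–Leibler divergence by $\chi^2$ divergence shows that two training laws have divergence at most $4Nm\varepsilon^2\le10^{-6}mJ$. Since $mJ\ge64$, Fano's inequality shows that the decoder errs with probability at least $1/2$. When it errs, the true $\omega$ has $\mathbb U(\mathcal B_\omega)\ge e^{-C\tau}/2$.

Let $P_\omega$ be the law of the scores of one test object. Its density with respect to $\mathbb U$ is at least $\frac12\prod_j(1+\phi_j(s_j))$. Also,

$$\int\frac1{1+\phi_j}=1+\int\frac{\phi_j^2}{1+\phi_j}\le1+\frac{20}g.$$

The Cauchy–Schwarz inequality gives $\mathbb U(\mathcal B_\omega)^2\le2e^{20\tau}P_\omega(\mathcal B_\omega)$. Thus, for an absolute constant $C'\ge1$, with probability at least $1/2$ over the parameters and the training sample,

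$$P_\omega(\mathcal B_\omega)\ge q:=e^{-C'\tau}.\tag{C.2}$$

**Step 4: Many events.** Let $\mathcal E$ be the event that some estimate has error at least $x$. The $M$ test objects are conditionally independent, so (C.2) gives

$$\mathbb P(\mathcal E)\ge\tfrac12(1-e^{-Mq}).$$

Alternatively, use only the first test object. Given its scores and the training sample, the $G$ parameters remain independent. Let $\eta_\gamma$ be the largest conditional probability that the mLPR of path $\gamma$ lies in an open interval of length $2x$. The conditional probability of $\mathcal E^c$ is at most $\prod_\gamma\eta_\gamma$.

Each $\eta_\gamma$ depends only on the data of path $\gamma$, so these variables are independent. Applying (C.2) to the midpoint of a best interval gives $\mathbb E\eta_\gamma\le1-q/2$. Hence $\mathbb P(\mathcal E)\ge1-e^{-Gq/2}$. Combining the two bounds,

$$\mathbb P(\mathcal E)\ge\tfrac12\big(1-e^{-q\max\{M,G\}/2}\big).$$

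Finally, $MG\ge n/(2m)\ge\sqrt n/2$, so $\max\{M,G\}\ge e^{t/4}/2$. Choose $\tau=\max\{1,\lfloor t/(4C')\rfloor\}$. Then $q\max\{M,G\}\ge e^{-C'}/2$, and $\mathbb P(\mathcal E)$ is bounded below by an absolute constant. Since $\tau\asymp t$ and $g\asymp K_*/t$,

$$x\asymp\min\big\{1,\ \sqrt{K_*t}\,N^{-\beta/(2\beta+1)}\big\},\qquad\sqrt{K_*t}=\min\{\sqrt{Kt},\,t/\Delta\}.$$

This is the asserted bound. ∎
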